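# Sharp Channel Conditions for Robustness to Incorrect Priors in Partially Observed Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara and Yüksel proved that discounted partially observed control is robust under weak convergence of priors when the channel is continuous in total variation. We replace this hypothesis by a weaker, local one: the map from state laws to measurement laws must be continuous, from the weak topology to total variation, at the laws that the true state has under open-loop controls. We assume compact actions, bounded costs, and almost everywhere continuity of the costs and, in the weak sense, of the transition kernels. The condition then gives convergence of the discounted cost uniformly over all feedback policies, even if the transition kernels are also approximated. If open-loop measurements never reveal the state exactly, the condition is also necessary for robustness of all such problems, with time-varying costs and action sets allowed. For single-stage problems and for invertible deterministic dynamics, errors in the prior alone make it necessary. For Wasserstein contractive dynamics and uniformly continuous costs, robustness to incorrect priors holds uniformly in the discount factor, and for the average cost, if the Hellinger modulus $\omega$ of the channel satisfies $\int_0^1\omega(r)^2\,dr/r<\infty$. This integral condition is sharp among normalized concave moduli.

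## 1. Introduction

### 1.1. Preliminaries

Let $\mathbb X$ and $\mathbb Y$ be Borel subsets of complete separable metric spaces, and let $d$ be the metric on $\mathbb X$. The action space $\mathbb U$ is a compact metric space with at least two points. A *model* $(P,\mathcal T,Q)$ consists of a prior $P$, Borel transition kernels $\mathcal T_t$, $t\ge0$, and a Borel channel $Q$. A *policy* $\gamma$ is a sequence of Borel maps $\gamma_t:\mathbb Y^{t+1}\to\mathbb U$. It generates the process
$$X_0\sim P,\qquad Y_t\sim Q(\cdot|X_t),\qquad U_t=\gamma_t(Y_{[0,t]}),\qquad X_{t+1}\sim\mathcal T_t(\cdot|X_t,U_t),$$
where each law is conditional on the whole past.

For $u=(u_0,\dots,u_{t-1})\in\mathbb U^t$, let $\mu_t^u$ be the law of $X_t$ when these actions are applied regardless of the measurements. We call the elements of $\mathcal K_t=\{\mu_t^u:u\in\mathbb U^t\}$ the *open-loop laws*. In particular, $\mathcal K_0=\{P\}$. The following assumption is in force throughout.

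**Assumption 1.1.** For each $t$ there is a Borel set $\mathbb S_t\subset\mathbb X$, with $\mu(\mathbb S_t)=1$ for all $\mu\in\mathcal K_t$, such that $\mathcal T_t$ is weakly continuous at every point of $\mathbb S_t\times\mathbb U$.

A *decision problem* consists of nonempty compact sets $\mathbb U_t\subset\mathbb U$ and Borel costs $c_t:\mathbb X\times\mathbb U\to[0,1]$ that are continuous at every point of $\mathbb S_t\times\mathbb U$. It is *single-stage* if $c_t=0$ for $t\ge1$. For $\beta\in(0,1)$, put
$$J_\beta(\gamma)=\sum_{t\ge0}\beta^tE^\gamma[c_t(X_t,U_t)],\qquad J_\beta^*=\inf_\gamma J_\beta(\gamma),$$
where $\gamma_t$ is required to take values in $\mathbb U_t$.

Models $(P^n,\mathcal T^n,Q)$ form an *approximating sequence* if $P^n\to P$ weakly and, for each $t$,
$$\mathcal T_t^n(\cdot|x_n,a_n)\to\mathcal T_t(\cdot|x,a)\ \text{ weakly whenever }(x_n,a_n)\to(x,a)\in\mathbb S_t\times\mathbb U. \tag{1.1}$$
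A superscript $n$ refers to the $n$th model, and $n=\infty$ refers to the true model. When $\mathcal T^n=\mathcal T$, only the prior is incorrect.

We call the true model *robust* if $J_\beta(\gamma^n)\to J_\beta^*$ for every decision problem, every approximating sequence, and all policies $\gamma^n$ that are $\varepsilon_n$-optimal in the $n$th model with $\varepsilon_n\to0$. It is *robust to incorrect priors* if this holds whenever $\mathcal T^n=\mathcal T$. We consider three problems.

**Problem P1: Continuity at a given model.** How little can be assumed about $Q$ if we want $J_\beta^{n,*}\to J_\beta^*$?

**Problem P2: Exact conditions for robustness.** Which channels make a given model robust?

**Problem P3: Long horizons.** When do continuity and robustness persist as $\beta\uparrow1$, and for the average cost?

Section 1.3 introduces *regularity of $Q$ at a law $\mu$*. Theorem 2.5 shows that regularity at the open-loop laws gives continuity and robustness. Theorem 3.6 shows that it is also necessary for robustness, provided that no open-loop control reveals the state. Theorems 3.3, 3.5 and 3.6 give converses in which only the prior is incorrect. Problem P3 is treated for contractive dynamics in Theorems 2.9, 2.10 and 3.7. Section 4 applies the results to learned models.

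### 1.2. Literature review

The main theorem of Kara and Yüksel [11] gives continuity and robustness of the discounted cost under weak convergence of priors. It assumes a weakly continuous transition kernel, a bounded continuous cost, compact actions, and a channel that is continuous in total variation everywhere. Their counterexamples show that the last hypothesis cannot simply be deleted, but do not identify what is necessary.

Later work retains that hypothesis. It is used in [12] for transition kernels converging as in (1.1), and it is the condition reported in the survey [13]. Demirci, Kara and Yüksel [2] obtain Wasserstein error bounds under its Lipschitz version. Theorem 2.5 contains the discounted weak convergence theorems of [11] and [12] as special cases. Two ideas in its proof come from [11]: comparing the models uniformly over policies, and propagating equicontinuity through the transition kernel. The new step is to pass through a discontinuous channel under feedback, using only a one-step condition at open-loop laws.

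Continuity of the optimal cost is also related to the weak Feller property of the filter, studied in [5, 6, 10]. For quantized measurements, a condition on the boundaries of the cells appears in [3]. These results do not characterize robustness of a policy designed for an incorrect prior. Our regularity condition says that the functions $Q(B|\cdot)$ form a uniformity class in the sense of Billingsley and Topsøe [1]. Such classes are used in [11, Section 4] for single-stage problems with restricted policies.

For the average cost, [11] gives a counterexample with expanding dynamics. McDonald and Yüksel [14] use filter stability and assume that the true prior is absolutely continuous with respect to the incorrect one. For a transition kernel with Wasserstein contraction factor $\theta$, the contraction condition in [2] is $\theta+\frac32\theta L_QD<1$, where $L_Q$ is the Lipschitz constant of the channel and $D$ is the diameter of the state space. This makes the optimal average cost independent of the prior. We seek only continuity and robustness, and obtain them for every $\theta<1$ and for much rougher channels. The square summability that appears is that of Kakutani's theorem [9]; compare the uniqueness criterion for $g$-measures in [7].

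### 1.3. Convergence of probability measures and regular channels

We write $\|\mu-\nu\|_{TV}=2\sup_B|\mu(B)-\nu(B)|$. The symbol $\nu Q$ denotes the output law $\int Q(\cdot|x)\nu(dx)$ on $\mathbb Y$. For a kernel $K$ on $\mathbb X$ and bounded Borel functions $h$ and $G$, put
$$Kh(x)=\int h(x')K(dx'|x),\qquad QG(x)=\int G(x,y)Q(dy|x).$$

Suppose that $\nu_n\to\mu$ weakly on a separable metric space. We use three standard facts. The second and third follow from the first by dominated convergence.

- **(F1)** There are random variables $\xi_n\sim\nu_n$ and $\xi\sim\mu$ with $\xi_n\to\xi$ almost surely [4, Theorem 11.7.2].
- **(F2)** Let $h_n,h$ be uniformly bounded Borel functions. If, for $\mu$-almost every $x$, $h_n(x_n)\to h(x)$ whenever $x_n\to x$, then $\int h_n\,d\nu_n\to\int h\,d\mu$; see [17].
- **(F3)** The convergence $\int f\,d\nu_n\to\int f\,d\mu$ is uniform over any uniformly bounded equicontinuous family of functions $f$ [15].

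A sequence of kernels $K_n$ on $\mathbb X$ is a *vanishing perturbation* if there are $\delta_n\to0$ such that $K_n(\cdot|x)$ is carried by the closed ball of radius $\delta_n$ about $x$, for every $x$. In that case $\nu_n\to\mu$ weakly implies $\nu_nK_n\to\mu$ weakly.

**Definition 1.2.** The channel $Q$ is *regular at $\mu$* if $\|\nu_nQ-\mu Q\|_{TV}\to0$ whenever $\nu_n\to\mu$ weakly.

By [1], an equivalent condition is that, for every $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\ \sup_B\ \mu\Big\{x:\sup_{d(x',x)<\delta,\ d(x'',x)<\delta}|Q(B|x')-Q(B|x'')|>\varepsilon\Big\}=0.$$
The supremum over $B$ stands outside the measure. This is what makes regularity weaker than almost everywhere continuity in total variation.

**Lemma 1.3.**

(i) *If $Q$ is continuous in total variation at $\mu$-almost every point, then it is regular at $\mu$.*

(ii) *If $Q$ is regular at $\mu$, then it is continuous in total variation at every atom of $\mu$.*

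(iii) *If $Q$ is not regular at $\mu$, then $\liminf_n\|\mu K_nQ-\mu Q\|_{TV}>0$ for some vanishing perturbation $(K_n)$.*

*Proof.* (i) With the variables of (F1), $Q(B_n|\xi_n)-Q(B_n|\xi)\to0$ almost surely for any Borel sets $B_n$. Take expectations.

(ii) If $x$ is an atom and $x_n\to x$, use $\nu_n=\mu+\mu(\{x\})(\delta_{x_n}-\delta_x)$.

(iii) Take $\nu_n\to\mu$ with $\inf_n\|\nu_nQ-\mu Q\|_{TV}>0$. In (F1), choose $\delta_n\to0$ so that $\Pr(d(\xi_n,\xi)>\delta_n)\to0$. Let $K_n(\cdot|x)$ be the conditional law of $\xi_n$ given $\xi=x$, with its mass outside the $\delta_n$-ball moved to $x$. Then $\|\mu K_n-\nu_n\|_{TV}\to0$. ∎

## 2. Continuity of the Optimal Cost under Weak Convergence

### 2.1. Single-stage estimates

We need two consequences of regularity. The first allows a small displacement of the state before it is measured.

**Lemma 2.1.** *Let $Q$ be regular at $\mu$, let $\nu_k\to\mu$ weakly, and let $(K_k)$ be a vanishing perturbation. Let $G_k,G_k':\mathbb X\times\mathbb Y\to[0,1]$ be Borel. Suppose that, for $\mu$-almost every $x$,*
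$$\sup_y|G_k'(x_k',y)-G_k(x_k,y)|\to0\quad\text{whenever }x_k\to x\text{ and }x_k'\to x. \tag{2.1}$$
*Then $\int|QG_k'-K_k(QG_k)|\,d\nu_k\to0$.*

*Proof.* First suppose that $G_k=G_k'=g_k$ depends only on $y$, and put $h_k=Qg_k-K_k(Qg_k)$. Let $\tilde K_k$ equal $K_k$ on $\{h_k>0\}$ and the identity kernel elsewhere. Both $\nu_k$ and $\nu_k\tilde K_k$ converge weakly to $\mu$, so regularity gives
$$\int h_k^+\,d\nu_k=\int g_k\,d(\nu_kQ-\nu_k\tilde K_kQ)\to0.$$
The negative part is handled in the same way.

For the general case, fix $\varepsilon>0$. If (2.1) holds at $x$, there is $\rho_x>0$ such that, for all large $k$,
$$|G_k'(x',y)-G_k(x'',y)|\le\varepsilon\quad\text{for all }y\text{ and all }x',x''\in B(x,2\rho_x).$$
Otherwise a diagonal choice of points would violate (2.1). By separability, finitely many open balls $B(z_i,\rho_{z_i})$ have a union $O$ with $\mu(O)>1-\varepsilon$. Put $g_{k,i}=G_k(z_i,\cdot)$. For large $k$ we have, on $O$,
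$$|QG_k'-K_k(QG_k)|\le3\varepsilon+\sum_i|Qg_{k,i}-K_k(Qg_{k,i})|.$$
Moreover, $\limsup_k\nu_k(O^c)\le\varepsilon$. By the first case, the upper limit of the integral is at most $4\varepsilon$. ∎

The second consequence is that one finite measure almost dominates the channel, uniformly over nearby state laws. For a finite measure $\lambda$ on $\mathbb Y$, let
$$\ell_\lambda(x)=(Q(\cdot|x)-\lambda)^+(\mathbb Y).$$
This function is Borel, since it is the supremum of $Q(B|x)-\lambda(B)$ over a countable generating algebra.

**Lemma 2.2.** *Let $Q$ be regular at every point of a weakly compact set $\mathcal K$, and let $\varepsilon>0$. There are a finite nonzero measure $\lambda$ and a weakly open set $\mathcal N\supset\mathcal K$ such that $\int\ell_\lambda\,d\nu\le\varepsilon$ for all $\nu\in\mathcal N$.*

*Proof.* Since $\ell_\lambda$ decreases as $\lambda$ increases, it suffices to treat $\mathcal K=\{\mu\}$. The general case follows by taking a finite subcover and adding the corresponding measures.

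By regularity, there are continuous functions $f_1,\dots,f_m$ bounded by one, and $\eta>0$, such that $\|\nu Q-\mu Q\|_{TV}\le\varepsilon/2$ on
$$\mathcal N'=\Big\{\nu:\max_i\Big|\int f_i\,d(\nu-\mu)\Big|<2\eta\Big\}.$$
Define $\mathcal N$ in the same way with $\eta$ in place of $2\eta$. Choose an integer $N\ge2m/(\varepsilon\eta^2)$ and put $\lambda=N\mu Q$.

Fix $\nu\in\mathcal N$, and let $\hat\nu$ be the empirical measure of independent samples $\xi_1,\dots,\xi_N$ from $\nu$. By Chebyshev's inequality, $\Pr(\hat\nu\notin\mathcal N')\le\varepsilon/2$. For nonnegative numbers, $\sum_i(v_i-w)^+\le(\sum_iv_i-w)^+$. Applying this to densities gives
$$\frac1N\sum_{i=1}^N\ell_\lambda(\xi_i)\le(\hat\nu Q-\mu Q)^+(\mathbb Y).$$
The right side is at most one, and it is at most $\varepsilon/2$ when $\hat\nu\in\mathcal N'$. Take expectations. ∎

### 2.2. Multi-stage discounted setup

**Assumption 2.3.** The channel $Q$ is regular at every open-loop law of the true model.

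Fix an approximating sequence. Induction on $t$, using (1.1), Assumption 1.1 and (F2), gives
$$\mu_t^{n_k,u^k}\to\mu_t^u\ \text{ weakly whenever }n_k\to\infty\text{ and }u^k\to u. \tag{2.2}$$
Here $n_k=\infty$ is allowed. Consequently $\mathcal K_t$ is compact, and any open set containing $\mathcal K_t$ contains all the laws $\mu_t^{n,u}$ once $n$ is large.

The next lemma bounds expectations under feedback by expectations under open-loop controls. It is proved in Appendix A.1.

**Lemma 2.4.** *Suppose that $Q$ is regular on $\mathcal K_0\cup\dots\cup\mathcal K_{t-1}$, and let $\varepsilon>0$. There are $M<\infty$ and $n_0$ such that*
$$E^{n,\gamma}[F(X_t,Y_{[0,t-1]})]\le\varepsilon+M\sup_{y\in\mathbb Y^t,\ u\in\mathbb U^t}\int F(x,y)\,\mu_t^{n,u}(dx)$$
*for all $n_0\le n\le\infty$, all policies $\gamma$, and all Borel $F:\mathbb X\times\mathbb Y^t\to[0,1]$.*

**Theorem 2.5.** *Under Assumptions 1.1 and 2.3, for every decision problem and every approximating sequence,*
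$$\Delta_n:=\sup_\gamma|J_\beta^n(\gamma)-J_\beta(\gamma)|\to0.$$
*In particular, $J_\beta^{n,*}\to J_\beta^*$ and the model is robust.*

*Proof.* Fix arbitrary policies $\gamma^n$. Consider the following two statements.

**(A$_t$)** If $F_n:\mathbb X\times\mathbb Y^t\to[0,1]$ are Borel and the family $\{F_n(\cdot,y)\}_{n,y}$ is equicontinuous, then
$$E^{n,\gamma^n}[F_n(X_t,Y_{[0,t-1]})]-E^{\gamma^n}[F_n(X_t,Y_{[0,t-1]})]\to0.$$

**(B$_t$)** If $G_n,G_n':\mathbb X\times\mathbb Y^{t+1}\to[0,1]$ are Borel and
$$\sup_{y\in\mathbb Y^{t+1}}|G_n'(x_n',y)-G_n(x_n,y)|\to0\quad\text{whenever }x_n,x_n'\to x\in\mathbb S_t, \tag{2.3}$$
then
$$E^{n,\gamma^n}[G_n'(X_t,Y_{[0,t]})]-E^{\gamma^n}[G_n(X_t,Y_{[0,t]})]\to0.$$

Statement (A$_0$) is (F3).

*Step 1: (A$_t$) implies (B$_t$).* Let $(z_i)$ be dense in $\mathbb X$, and let $L_j(\cdot|x)$ be the probability measure proportional to
$$\sum_i2^{-i}\big(1/j-d(x,z_i)\big)^+\delta_{z_i}.$$
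Each $L_j$ is continuous in total variation, and $(L_j)$ is a vanishing perturbation. For $y\in\mathbb Y^t$, define
$$g_n(x,y)=\int G_n(x,y,y_t)\,Q(dy_t|x),\qquad F_{n,j}(x,y)=\int g_n(x',y)\,L_j(dx'|x).$$
Define $g_n'$ from $G_n'$ in the same way. For fixed $j$, the family $\{F_{n,j}(\cdot,y)\}_{n,y}$ is equicontinuous. Put
$$e_{n,j}=\sup_{y,u}\int|g_n'-F_{n,j}|(x,y)\,\mu_t^{n,u}(dx)+\sup_{y,u}\int|g_n-F_{n,j}|(x,y)\,\mu_t^u(dx).$$

We claim that $\lim_j\limsup_ne_{n,j}=0$. Otherwise one of the two integrals stays bounded away from zero along sequences $j_k\uparrow\infty$, $n_k\uparrow\infty$, $y^k$ and $u^k$. By compactness we may assume $u^k\to u$. By (2.2), the integrating measures then converge to $\mu_t^u$. For the first integral, this contradicts Lemma 2.1, applied to $G_{n_k}(\cdot,y^k,\cdot)$, $G'_{n_k}(\cdot,y^k,\cdot)$ and $L_{j_k}$. The same argument applies to the second integral, because the triangle inequality shows that (2.3) also holds with $G_n$ in place of $G_n'$.

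Now fix $\varepsilon>0$ and take $M$ from Lemma 2.4. Apply that lemma to $|g_n'-F_{n,j}|$ in the $n$th model and to $|g_n-F_{n,j}|$ in the true model. Together with (A$_t$) for $F_{n,j}$, this gives
$$\limsup_n\big|E^{n,\gamma^n}[G_n']-E^{\gamma^n}[G_n]\big|\le2\varepsilon+M\limsup_ne_{n,j}.$$
Let $j\to\infty$, and then let $\varepsilon\to0$.

*Step 2: (B$_t$) implies (A$_{t+1}$).* Given $F_n$ as in (A$_{t+1}$), put
$$G_n'(x,y)=\int F_n(x',y)\,\mathcal T_t^n(dx'|x,\gamma_t^n(y)),$$
and define $G_n$ with $\mathcal T_t$ in place of $\mathcal T_t^n$. It suffices to verify (2.3). If it failed, it would fail along a subsequence of points $y^n$ for which $a_n=\gamma_t^n(y^n)$ converges to some $a$. But $\mathcal T_t^n(\cdot|x_n',a_n)$ and $\mathcal T_t(\cdot|x_n,a_n)$ both converge weakly to $\mathcal T_t(\cdot|x,a)$. This contradicts (F3).

*Step 3: Conclusion.* By induction, (B$_t$) holds for every $t$. The functions $G_n=G_n'=c_t(x,\gamma_t^n(y))$ satisfy (2.3), since $\mathbb U$ is compact. The policies $\gamma^n$ were arbitrary, so
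$$\sup_\gamma\big|E^{n,\gamma}[c_t(X_t,U_t)]-E^\gamma[c_t(X_t,U_t)]\big|\to0.$$
Summing with the weights $\beta^t$ gives $\Delta_n\to0$. Finally, $|J_\beta^{n,*}-J_\beta^*|\le\Delta_n$, and an $\varepsilon_n$-optimal policy for the $n$th model is $(2\Delta_n+\varepsilon_n)$-optimal for the true one. ∎

The proof of (B$_t$) uses regularity only on $\mathcal K_0\cup\dots\cup\mathcal K_t$. In particular, regularity at $P$ suffices for single-stage problems. By Lemma 1.3(i), the hypotheses of [11] imply ours, with $\mathbb S_t=\mathbb X$.

**Example 2.6.** Let $X_{t+1}=\varphi(X_t,U_t)+V_t$ in $\mathbb R^N$, where the prior and the independent noises have densities. Suppose that $\varphi$ and the costs are continuous at every point of $\mathbb S\times\mathbb U$, for a set $\mathbb S$ of full Lebesgue measure. All open-loop laws have densities. Theorem 2.5 therefore covers every channel that is continuous in total variation almost everywhere, including quantizers whose cells have Lebesgue-null boundaries. The approximating priors may be discrete and may charge these boundaries. In the quantizer counterexample of [11], the true prior has an atom on a boundary, so regularity fails by Lemma 1.3(ii). ⋄

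**Example 2.7.** Regularity can hold even when the channel is discontinuous at every state that the system visits. Let $\mathbb X$ be the closed unit disc, let $\mathbb Y=\mathbb R^2$, and let $g$ be the standard Gaussian law. For $|x|<1$, put $k(x)=x/(1-|x|)$ and $\zeta_x(y)=\sin\langle k(x),y\rangle$. For $|x|=1$, put $\zeta_x=0$. Define
$$Q(dy|x)=\big(1+\tfrac12\zeta_x(y)\big)g(dy).$$
The function $R(x,x')=\int\zeta_x\zeta_{x'}\,dg$ vanishes if either point is on the unit circle. Otherwise
$$R(x,x')=\tfrac12\big(e^{-|k(x)-k(x')|^2/2}-e^{-|k(x)+k(x')|^2/2}\big).$$
As $|x|\uparrow1$, we have $\|Q(\cdot|x)-g\|_{TV}\ge\frac12R(x,x)\to\frac14$. Thus $Q$ is discontinuous in total variation at every point of the circle.

On the other hand, the Cauchy–Schwarz inequality gives
$$\|\nu Q-\mu Q\|_{TV}^2\le\tfrac14\iint R\,d(\nu-\mu)\,d(\nu-\mu).$$
The bounded function $R$ is continuous except at the pairs $(x,\pm x)$ with $|x|=1$. These pairs form a $\mu\otimes\mu$-null set if $\mu$ has no atom on the circle. By (F2) and Lemma 1.3(ii), $Q$ is regular at $\mu$ exactly in that case. If $P$ is uniform on the circle and the control rotates the disc, Theorem 2.5 applies. ⋄

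### 2.3. Uniformity in the discount factor and the average cost setup

In this subsection only the prior is incorrect, and we display it in the notation. The average cost is
$$J_\infty(P,\gamma)=\limsup_{N\to\infty}\frac1N\sum_{t<N}E_P^\gamma[c_t(X_t,U_t)],$$
and $J_\infty^*(P)$ is its infimum over policies. Let $W_1$ be the Wasserstein distance. The Hellinger distance $H$ is normalized by $H(\mu,\nu)^2=1-\int\sqrt{d\mu\,d\nu}$.

**Assumption 2.8.** There are $\theta\in(0,1)$ and nondecreasing functions $\omega,\omega_c:[0,\infty)\to[0,1]$, both tending to zero at zero, such that for all $t,x,x',a$:

(a) $W_1(\mathcal T_t(\cdot|x,a),\mathcal T_t(\cdot|x',a))\le\theta\,d(x,x')$;

(b) $|c_t(x,a)-c_t(x',a)|\le\omega_c(d(x,x'))$;

(c) $H(Q(\cdot|x),Q(\cdot|x'))\le\omega(d(x,x'))$.

Condition (c) implies continuity in total variation. The decisive further condition is
$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty. \tag{2.4}$$
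Since $H^2\le\frac12\|\cdot\|_{TV}$, it is met by every channel that is Hölder in total variation. If $\omega(r)=(\log(1/r))^{-p}$ near zero, it holds exactly when $p>1/2$. Writing $\Sigma(r)=\sum_{k\ge0}\omega(r\theta^k)^2$, monotonicity gives
$$\int_0^r\frac{\omega(s)^2}{s}\,ds\le\Sigma(r)\log\frac1\theta\le\int_0^{r/\theta}\frac{\omega(s)^2}{s}\,ds. \tag{2.5}$$

We begin with the negative result. It uses the parity observation, a classical example of a filter that does not forget its prior; see [8, 16].

**Theorem 2.9.** *Let $\theta\in(0,1)$. Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$, and suppose that (2.4) fails. There is a time-invariant problem, with a compact state space and three actions, that satisfies Assumption 2.8 with these $\theta$ and $\omega$ and has the following property. For some $P^n\to P$ weakly and every $n$,*
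$$J_\infty^*(P)=(1-\beta)J_\beta^*(P)=\tfrac13,\qquad J_\infty^*(P^n)=\lim_{\beta\uparrow1}(1-\beta)J_\beta^*(P^n)=0.$$
*Moreover, for every policy $\gamma$ and all $t$ and $n$,*
$$E_P^\gamma[c(X_t,U_t)]+E_{P^n}^\gamma[c(X_t,U_t)]\ge\tfrac12. \tag{2.6}$$

*Proof.* The state is $(z,\xi,b)\in[0,1]\times\{-1,1\}^2$, with the metric
$$|z-z'|+\theta^{-1}1_{\{\xi\ne\xi'\}}+1_{\{b\ne b'\}}.$$
Let $z_{t+1}=\theta z_t$, let $\xi_{t+1}$ be a fresh fair sign, and let $b_{t+1}=\xi_t\xi_{t+1}$. Using the same fresh sign from two states proves (a).

The measurement is $(b_t,V_t)$, where $V_t$ is $\omega(z_t)$ plus an independent standard Gaussian variable. If $b\ne b'$, the distance is at least one and (c) is trivial. If $b=b'$, subadditivity of $\omega$ gives
$$H^2=1-e^{-(\omega(z)-\omega(z'))^2/8}\le\omega(|z-z'|)^2.$$
The actions are $-1,0,1$. Action $0$ costs $1/3$, and an action $a=\pm1$ costs $1_{\{a\ne\xi\}}$. Thus (b) holds with $\omega_c(r)=\min\{1,r\}$.

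Under both priors, $\xi_0$ is fair and $b_0=1$. Under $P$, let $z_0=0$. Under $P^n$, let $z_0=n^{-1}1_{\{\xi_0=1\}}$. The signs $b_1,b_2,\dots$ are independent of $\xi_0$, and $\xi_t=\xi_0b_1\cdots b_t$. Under $P$, the sign $\xi_t$ is therefore independent of the measurements, so
$$E_P^\gamma[c(X_t,U_t)]=\tfrac12-\tfrac16\Pr\nolimits_P^\gamma(U_t=0).$$
This gives the optimal costs at $P$. The law of the measurements under $P$ equals their conditional law under $P^n$ given $\xi_0=-1$. Hence
$$\Pr\nolimits_P^\gamma(U_t=0)\le2\Pr\nolimits_{P^n}^\gamma(U_t=0)\le6E_{P^n}^\gamma[c(X_t,U_t)],$$
which proves (2.6).

Fix $n$, and put $\alpha_k=\omega(\theta^k/n)$ and $v_t=\sum_{k\le t}\alpha_k^2$. By (2.5), $v_t\to\infty$. Estimate $\xi_0$ by $1$ if $\sum_{k\le t}\alpha_kV_k>v_t/2$, and by $-1$ otherwise. Let $U_t$ be this estimate times $b_1\cdots b_t$. Under $P^n$, the expected stage cost is the probability that a standard Gaussian variable exceeds $\sqrt{v_t}/2$. It tends to zero, which gives the optimal costs at $P^n$. ∎

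**Theorem 2.10.** *Suppose that Assumption 2.8 holds, and let*
$$D(P,P')=\sup_{t,\gamma}\big|E_P^\gamma[c_t(X_t,U_t)]-E_{P'}^\gamma[c_t(X_t,U_t)]\big|.$$
*For every coupling $(X_0,X_0')$ of $P$ and $P'$ and every $r>0$,*
$$D(P,P')\le\omega_c(r)+\sqrt{2\Sigma(r)}+E\min\{1,d(X_0,X_0')/r\}. \tag{2.7}$$
*If (2.4) holds and $P^n\to P$ weakly, then $D(P,P^n)\to0$. Hence $J_\infty^*(P^n)\to J_\infty^*(P)$, and $(1-\beta)J_\beta^*(P^n)\to(1-\beta)J_\beta^*(P)$ uniformly in $\beta$.*

*Proof.* Optimal couplings for a continuous nonnegative cost can be chosen measurably in the marginals [18, Corollary 5.22]. By (a), we can therefore run two state processes $X_k$ and $X_k'$ with the same actions so that $d_k=d(X_k,X_k')$ satisfies $E[d_{k+1}\mid\text{past}]\le\theta d_k$.

Fix $\gamma$ and $t$. Define three laws for the pair process and a single measurement sequence, up to time $t$. In each, $U_k=\gamma_k(Y_{[0,k]})$.

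- Under $\mathbf P$, draw $Y_k$ from $Q(\cdot|X_k)$.
- Under $\mathbf P'$, draw $Y_k$ from $Q(\cdot|X_k')$.
- Under $\mathbf P''$, draw $Y_k$ from $Q(\cdot|X_k')$ if $d_k\le r\theta^k$, and from $Q(\cdot|X_k)$ otherwise.

The two expected costs to be compared are $\mathbf E[c_t(X_t,U_t)]$ and $\mathbf E'[c_t(X_t',U_t)]$.

The laws $\mathbf P$ and $\mathbf P''$ have the same state transitions. Given any past, their measurement kernels at time $k$ have Hellinger affinity $1-H^2$ at least $1-\omega(r\theta^k)^2$. Integrating out the coordinates from last to first shows that the affinity of $\mathbf P$ and $\mathbf P''$ is at least
$$\prod_{k\le t}\big(1-\omega(r\theta^k)^2\big)\ge1-\Sigma(r).$$
Since $\frac12\|\cdot\|_{TV}\le\sqrt2H$, their expectations of $c_t(X_t,U_t)$ differ by at most $\sqrt{2\Sigma(r)}$.

The laws $\mathbf P'$ and $\mathbf P''$ agree on the event $A=\{d_k\le r\theta^k\text{ for all }k\le t\}$. On $A$, the costs at $X_t$ and $X_t'$ differ by at most $\omega_c(r)$. Given the initial pair, $\theta^{-k}d_k$ is a nonnegative supermartingale, so the maximal inequality gives
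$$\mathbf P'(A^c)=\mathbf P''(A^c)\le E\min\{1,d_0/r\}.$$
This proves (2.7). For the last assertions, use the couplings in (F1), let $n\to\infty$, and then let $r\to0$ using (2.5). ∎

## 3. Robustness

The converses use decision problems with a single binary decision. Fix $t$, $u\in\mathbb U^t$, two distinct actions $a_0,a_1$, and a continuous $\chi:\mathbb U\to[0,1]$ with $\chi(a_i)=i$. For bounded continuous $f$, the *test problem* of $f$ has $\mathbb U_k=\{u_k\}$ for $k<t$ and $\mathbb U_k=\{a_0,a_1\}$ for $k\ge t$. Its only nonzero cost is
$$c_t(x,a)=\tfrac12+\kappa\chi(a)f(x),\qquad\kappa=(2+2\|f\|_\infty)^{-1}.$$
A policy that chooses $a_1$ at time $t$ exactly when $Y_{[0,t]}\in B$ costs $\beta^t(\frac12+\kappa m(B))$, where
$$m(B)=E[f(X_t);\,Y_{[0,t]}\in B].$$
By the Hahn decomposition, optimal policies exist in every model.

Suppose that $m$ has density $s$ with respect to a probability measure $\nu$. Suppose also that the absolutely continuous part of the corresponding measure $m^n$ has density $s+D_n$. Up to $\nu$-null sets, every optimal set for the $n$th model contains $\{s+D_n<0\}$ and avoids $\{s+D_n>0\}$. Every optimal policy $\gamma^n$ for that model therefore satisfies
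$$J_\beta(\gamma^n)-J_\beta^*\ge\beta^t\kappa\int|s|\,1_{\{s(s+D_n)<0\}}\,d\nu. \tag{3.1}$$

**Lemma 3.1.** *Fix $\nu$ and $(D_n)$. Suppose that the integral in (3.1) tends to zero for every $s$ in a countable family $\mathcal S$. Then $D_n\to0$ in $\nu$-measure on the set of points $y$ at which $\{s(y):s\in\mathcal S\}$ accumulates at zero from both sides.*

*Proof.* Every subsequence has a further subsequence along which all the integrands tend to zero almost everywhere. At such a point, $D_n\ge-s$ eventually if $s>0$, and $D_n\le-s$ eventually if $s<0$. ∎

We say that $u\in\mathbb U^t$ *reveals the state* if, under these open-loop actions, the conditional law of $X_t$ given $Y_{[0,t]}$ is a point mass with positive probability. The case $t=0$ is included. For example, $u$ does not reveal the state if the measures $Q(\cdot|x)$ are mutually absolutely continuous and $\mu_t^u$ is not a point mass. In that case the conditional law is almost surely equivalent to $\mu_t^u$.

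**Lemma 3.2.** *Suppose that $Q$ is not regular at $\mu_t^u$ and that $u$ does not reveal the state. There are a test problem and an approximating sequence such that $\limsup_nJ_\beta(\gamma^n)>J_\beta^*$ for every choice of optimal policies $\gamma^n$. If $t=0$, only the prior is changed.*

The proof is in Appendix A.2.

### 3.1. Robustness to incorrect priors for single-stage problems

Let $\pi(\cdot|y)$ be the conditional law of $X_0$ given $Y_0=y$.

**Theorem 3.3.** *Suppose that $\Pr(\pi(\{x\}|Y_0)=1)=0$ for every $x$, as is the case for every nonatomic $P$. Then robustness to incorrect priors holds for all single-stage problems if and only if $Q$ is regular at $P$.*

*Proof.* Sufficiency was noted after Theorem 2.5. For necessity, let $Z$ be the Borel set of $y$ for which $\pi(\cdot|y)$ is a point mass $\delta_{\hat x(y)}$. If $PQ(Z)=0$, apply Lemma 3.2.

Suppose that $PQ(Z)>0$. We show that robustness fails. For $P$-almost every $x$, we have $Q(Z\cap\{\hat x\ne x\}|x)=0$. Choose $P^n\to P$ weakly, each carried by a finite set $A_n$ of such points, and put
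$$N=Z\cap\Big\{\hat x\notin\bigcup_nA_n\Big\}.$$
Then $P^nQ(N)=0$ for all $n$, while the hypothesis gives $PQ(N)=PQ(Z)$. In the test problem of $f\equiv1$, choosing $a_1$ exactly on $N$ is optimal for every $P^n$ but not for $P$. ∎

**Remark 3.4.** The hypothesis on $\pi$ cannot be dropped. In Example 2.7, take $P=\delta_x$ with $|x|=1$, so that $Q$ is not regular at $P$. If $P^n\to P$ weakly and $\gamma^n$ is $\varepsilon_n$-optimal for $P^n$ in a single-stage problem, with $\varepsilon_n\to0$, then continuity of the cost gives
$$\int\Big(c_0(x,\gamma_0^n(y))-\min_{a\in\mathbb U_0}c_0(x,a)\Big)P^nQ(dy)\to0.$$
Since $PQ\le2P^nQ$, robustness holds.

No such hypothesis is needed when robustness is required at all priors. This gives a converse to the robustness theorem of [11].

**Theorem 3.5.** *Suppose that every $\mathcal T_t$ is weakly continuous, and take $\mathbb S_t=\mathbb X$. The model is robust to incorrect priors for every $P$ if and only if $Q$ is continuous in total variation. For necessity, it is enough to consider single-stage problems with two actions and priors carried by at most two points.*

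*Proof.* Sufficiency is the theorem of [11], and also follows from Theorem 2.5. Conversely, assume robustness and let $x_n\to x$ with $x_n\ne x$. Put $\nu=\sum_{n\ge1}2^{-n}Q(\cdot|x_n)$.

If $\nu(N)=0$, then choosing $a_1$ exactly on $N$ is optimal for every prior $\delta_{x_n}$ in the test problem of $f\equiv1$. Robustness at $\delta_x$ forces $Q(N|x)=0$. Thus $Q(\cdot|x)$ and $Q(\cdot|x_n)$ have densities $q$ and $q_n$ with respect to $\nu$.

Fix $j$ and a rational number $b$. Choose a bounded continuous $f$ that equals $1$ near $x$ and $-b$ at $x_j$. Take
$$P^n=\tfrac12(\delta_{x_n}+\delta_{x_j}),\qquad P=\tfrac12(\delta_x+\delta_{x_j}).$$
For large $n$, (3.1) holds with $s=\frac12(q-bq_j)$ and $D_n=\frac12(q_n-q)$. At $\nu$-almost every point some $q_j$ is positive, so the values of $s$ accumulate at zero from both sides. Lemma 3.1 gives $q_n\to q$ in measure, and Scheffé's lemma gives convergence in $L^1(\nu)$. ∎

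### 3.2. Robustness for multi-stage problems

**Theorem 3.6.** *Suppose that Assumption 1.1 holds and that no open-loop sequence reveals the state.*

(i) *The model is robust if and only if $Q$ is regular at every open-loop law.*

(ii) *Suppose that $X_{t+1}=\varphi_t(X_t,U_t)$, where $\varphi_t$ is continuous and each $\varphi_t(\cdot,a)$ is a homeomorphism of $\mathbb X$. Then the model is robust to incorrect priors if and only if $Q$ is regular at every open-loop law.*

(iii) *Suppose that $\mathcal T_0$ is continuous in total variation in $(x,a)$. Then the model is robust to incorrect priors if and only if $Q$ is regular at $P$.*

*Proof.* (i) Combine Theorem 2.5 and Lemma 3.2.

(ii) Only necessity needs proof. Suppose that $Q$ is not regular at $\mu_t^u$. Under $u$, we have $X_t=\Phi(X_0)$ for a homeomorphism $\Phi$. Let $\tilde Q(\cdot|x)$ be the law of $Y_{[0,t]}$ when $X_0=\Phi^{-1}(x)$. Its last marginal is $Q(\cdot|x)$, so $\tilde Q$ is not regular at $\mu_t^u$.

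Apply the single-stage case of Lemma 3.2 to the channel $\tilde Q$ and the prior $\mu_t^u$. It gives a function $f$ and laws $\nu_n\to\mu_t^u$ for which robustness fails. Let $P^n$ be the image of $\nu_n$ under $\Phi^{-1}$. Then $P^n\to P$ weakly, and the test problem of $f$ at time $t$ has the same losses multiplied by $\beta^t$.

(iii) Necessity is Lemma 3.2 with $t=0$. For sufficiency, fix policies $\gamma^n$. Let $G_n(x,y)$ be $1-\beta$ times the expected discounted cost of $\gamma^n$ given $X_0=x$ and $Y_0=y$. It has the form
$$G_n(x,y)=(1-\beta)c_0(x,\gamma_0^n(y))+\int v_n(x',y)\,\mathcal T_0(dx'|x,\gamma_0^n(y)),$$
where $v_n$ is Borel with values in $[0,1]$. Since $\mathbb U$ is compact, (2.3) holds with $G_n'=G_n$. Statement (B$_0$), which uses regularity only at $P$, gives $\Delta_n\to0$. ∎

Part (iii) explains why (i) allows errors in the transition kernels. Sufficiently noisy dynamics can shield all later measurements from an error in the prior.

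**Theorem 3.7.** *Suppose that Assumption 2.8 and (2.4) hold, and let $P^n\to P$ weakly. For the criterion $J_\infty$, and for each criterion $(1-\beta)J_\beta$, every $\varepsilon$-optimal policy for $P^n$ is $(\varepsilon+2D(P,P^n))$-optimal for $P$. The term $D(P,P^n)$ tends to zero and does not depend on $\beta$.*

*In contrast, in the system of Theorem 2.9, every average-cost optimal policy for $P^n$ loses at least $1/6$ under $P$.*

*Proof.* Under each criterion, the costs of a fixed policy at $P$ and at $P^n$ differ by at most $D(P,P^n)$. The first assertion follows from Theorem 2.10. For the second, (2.6) gives $J_\infty(P,\gamma)\ge\frac12-J_\infty(P^n,\gamma)$, while $J_\infty^*(P^n)=0$ and $J_\infty^*(P)=\frac13$. ∎

## 4. Implications for Empirical Learning

Consider $X_{t+1}=\varphi(X_t,U_t,V_t)$, where $\varphi$ is continuous and the noises $V_t$ are i.i.d. with law $\rho$ on a complete separable metric space. Let $P^n$ and $\rho^n$ be the empirical measures of the first $n$ terms of i.i.d. samples from $P$ and $\rho$. Let $\mathcal T^n$ be the transition kernel obtained by using $\rho^n$ as the noise law.

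**Theorem 4.1.** *Suppose that $Q$ is regular at every open-loop law of the true model. Almost surely, for every decision problem, $J_\beta^{n,*}\to J_\beta^*$, and $J_\beta(\gamma^n)\to J_\beta^*$ for all policies $\gamma^n$ that are $\varepsilon_n$-optimal in the learned models with $\varepsilon_n\to0$.*

*If only the prior is learned, and Assumption 2.8 and (2.4) hold, then the conclusions of Theorem 2.10 and of the first part of Theorem 3.7 hold almost surely.*

*Proof.* Almost surely, $P^n\to P$ and $\rho^n\to\rho$ weakly [4, Theorem 11.4.1]. On this event, let $f$ be bounded and continuous, and let $(x_n,a_n)\to(x,a)$. Applying (F2) to $v\mapsto f(\varphi(x_n,a_n,v))$ proves (1.1). The assertions now follow from Theorems 2.5, 2.10 and 3.7. ∎

## 5. Conclusion

Continuity of the channel in total variation is the exact condition for robustness at all priors. At a given model, regularity at the open-loop laws suffices. When the state is not revealed, it is also necessary for robustness to errors in the prior and the transition kernels, over all decision problems. For contractive dynamics, the integral condition (2.4) is the sharp requirement on a normalized concave Hellinger modulus for robustness over arbitrarily long horizons.

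When only the prior is incorrect, we have exact local conditions for single-stage problems, invertible deterministic dynamics, and dynamics continuous in total variation. For other dynamics, regularity at the open-loop laws remains sufficient, but we have not determined the exact condition.

## Appendix A. Technical Proofs

### A.1. Proof of Lemma 2.4

For $t=0$, take $M=1$. Let $t\ge1$. Using Lemma 2.2 and (2.2), choose finite measures $\lambda_0,\dots,\lambda_{t-1}$ successively so that, with $M_k=\prod_{j<k}\lambda_j(\mathbb Y)$,
$$\sup_{u\in\mathbb U^k}\int\ell_{\lambda_k}\,d\mu_k^{n,u}\le\frac{\varepsilon}{tM_k},\qquad 0\le k<t, \tag{A.1}$$
for all sufficiently large $n$, including $n=\infty$.

The Borel $\sigma$-field of $\mathbb Y$ is countably generated, so Radon–Nikodym derivatives of kernels have jointly Borel versions. We can thus write
$$Q(dy|x)=q_k(y|x)\lambda_k(dy)+(Q(\cdot|x)-\lambda_k)^+(dy),$$
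where $q_k$ is Borel and $0\le q_k\le1$. Generate $Y_k$ by first selecting one of these two parts, with probability equal to its mass. Let $\tau$ be the first $k<t$ at which the second part is selected, and put $\tau=t$ if there is none.

For $k\le t$ and Borel $h\ge0$,
$$\begin{aligned}
&E^{n,\gamma}[h(X_k,Y_{[0,k-1]});\,\tau\ge k]\\
&\quad=\int P^n(dx_0)\prod_{j<k}\Big[q_j(y_j|x_j)\lambda_j(dy_j)\,\mathcal T_j^n\big(dx_{j+1}|x_j,\gamma_j(y_{[0,j]})\big)\Big]h(x_k,y_{[0,k-1]}).
\end{aligned}$$
Bound each $q_j$ by one, and integrate the states first by Tonelli's theorem. Once $y_{[0,k-1]}$ is fixed, the actions form an open-loop sequence. Therefore
$$E^{n,\gamma}[h(X_k,Y_{[0,k-1]});\,\tau\ge k]\le M_k\sup_{y,u}\int h(x,y)\,\mu_k^{n,u}(dx). \tag{A.2}$$

For $k<t$, take $h=\ell_{\lambda_k}$. The left side of (A.2) is then $\Pr(\tau=k)$, which is at most $\varepsilon/t$ by (A.1). Hence $\Pr(\tau<t)\le\varepsilon$. Taking $k=t$ and $h=F$ in (A.2) proves the lemma with $M=M_t$. ∎

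### A.2. Proof of Lemma 3.2

Suppose the conclusion is false. Then the integral in (3.1) tends to zero for every test problem at $(t,u)$ and each of the approximating sequences constructed below.

Put $\mu=\mu_t^u$, and take $(K_n)$ from Lemma 1.3(iii), with radii $\delta_n$. Under the actions $u$ in the true model, let $\nu$ be the law of $Y_{[0,t]}$, and let $\pi(\cdot|y)$ be the conditional law of $X_t$ given $Y_{[0,t]}=y$.

*Step 1: Perturbing on a closed set.* Let $C\subset\mathbb X$ be nonempty and closed. Let $K_n^C$ equal $K_n$ on $C$ and the identity kernel elsewhere. Form the $n$th model by passing the state at time $t$ through $K_n^C$ before it is measured. That is, put $P^n=PK_n^C$ if $t=0$, and $\mathcal T_{t-1}^n=\mathcal T_{t-1}K_n^C$ if $t\ge1$, and leave everything else unchanged. This is an approximating sequence, because $(K_n^C)$ is a vanishing perturbation.

In this model, let $\nu_n^C(B)$ be the probability that the state before the perturbation lies in $C$ and that $Y_{[0,t]}\in B$. Let $r_n^C$ be the density of the $\nu$-absolutely continuous part of $\nu_n^C$.

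For $j\ge1$ and rational $b$, put
$$\psi_j(x)=\min\{1,(d(x,C)-1/j)^+\},\qquad f=1-b\psi_j.$$
When $\delta_n<1/j$, the function $f$ equals one on $C$ and at every point to which $K_n$ can move a point of $C$. In the test problem of $f$, it follows that
$$m^n(B)=m(B)+\nu_n^C(B)-\int_B\pi(C|y)\,\nu(dy).$$
Thus (3.1) holds with
$$s(y)=1-b\int\psi_j(x)\,\pi(dx|y),\qquad D_n=r_n^C-\pi(C|\cdot).$$
If $\pi(C|y)<1$, then $\int\psi_j\,d\pi(\cdot|y)>0$ for some $j$, since $C$ is closed. The values $s(y)$ then accumulate at zero from both sides. By Lemma 3.1,
$$r_n^C\to\pi(C|\cdot)\quad\text{in }\nu\text{-measure on }\{y:\pi(C|y)<1\}. \tag{A.3}$$

*Step 2: Adding the pieces.* For $\eta>0$, let $E_\eta$ be the set of $y$ for which two independent samples from $\pi(\cdot|y)$ are more than $\eta$ apart with positive probability. Since $u$ does not reveal the state, $\nu(E_\eta)\to1$ as $\eta\downarrow0$.

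By separability and inner regularity, there are disjoint nonempty closed sets $C_1,\dots,C_N$, each of diameter at most $\eta$, with $\sum_i\mu(C_i)\ge1-\eta$. On $E_\eta$ we have $\pi(C_i|y)<1$ for every $i$, so (A.3) applies there.

The measure $\nu_n^{\mathbb X}$ is the law of $Y_{[0,t]}$ under the full perturbation $K_n$. It dominates $\sum_i\nu_n^{C_i}$, so $r_n^{\mathbb X}\ge\sum_ir_n^{C_i}$ almost everywhere. By bounded convergence,
$$\begin{aligned}
\limsup_n\tfrac12\|\nu_n^{\mathbb X}-\nu\|_{TV}&=\limsup_n\int(1-r_n^{\mathbb X})^+\,d\nu\\
&\le\nu(E_\eta^c)+\int\Big(1-\sum_i\pi(C_i|y)\Big)\nu(dy)\le\nu(E_\eta^c)+\eta.
\end{aligned}$$
Letting $\eta\downarrow0$ gives $\|\nu_n^{\mathbb X}-\nu\|_{TV}\to0$. The last marginals of these two laws are $\mu K_nQ$ and $\mu Q$. This contradicts the choice of $(K_n)$. ∎
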